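# Sharp Error Bounds for Conjugate Duality Gap Functions of Vector Equilibrium Problems with Faithful Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a quantitative form of the gap function theorems of Altangerel and Wanka. We consider vector equilibrium problems in a reflexive Banach space with a polyhedral ordering cone in $\mathbb R^m$ and finitely many inequality constraints. The data are assumed to be faithful, that is, uniformly monotone or convex on bounded sets modulo subspaces along which they are affine. These subspaces must satisfy a closedness condition which is automatic in finite dimensions. Without any constraint qualification, the closures of the Fenchel, Lagrange and Fenchel-Lagrange mappings are gap functions, and on bounded sets they estimate the distance to the solution set with an explicit modulus. For $m$ convex polynomial objectives and $k$ convex polynomial constraints of even degree $d$, with any number of affine constraints, the optimal dimension-free Hölder exponent is $1/\big((m(d-1)+1)d^k\big)$.

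**Key words:** Conjugate duality; Vector equilibrium problems; Set-valued gap functions; Error bounds; Faithful convexity

## 1 Introduction

Tanino [19] based a conjugate duality theory for vector optimization on the weak supremum of a set. Altangerel, Boţ and Wanka [1], [2] applied conjugate duality to vector variational inequalities and vector equilibrium problems. Altangerel and Wanka [3] then studied three set-valued mappings $\gamma_F,\gamma_L,\gamma_{FL}$ arising from the Fenchel, Lagrange and Fenchel-Lagrange duals. Their Theorems 4.1–4.3 state that these are gap functions for convex data, under a boundedness condition, a Slater condition, or both. Weaker regularity conditions for the underlying strong duality were given by Dinh and Long [7].

These theorems identify the zeros of the mappings, but they do not say how far a point with a small gap is from a solution. Estimates of this kind are known for scalar gap functions of vector problems under strong monotonicity, strong convexity or related conditions [4], [8], [18], [22], and for linear problems [6]. Linear error bounds in vector optimization are characterized in [11]. For systems of convex inequalities without a Slater point, Hölder estimates are due to Wang and Pang [21] in the quadratic case. The recent preprint [24] obtains the exponent $d^{-s}$ for convex polynomials of degree $d$, where $s$ is at most the number of inequalities and at most the dimension.

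We treat vector equilibrium problems in which the components of the bifunction and the nonlinear constraints may all be degenerate, each in its own directions and to its own order. Under assumptions (A1)–(A3) below, we remove the Slater condition by passing to closures, and we prove an error bound on bounded sets (Theorem 4.1). In its modulus the moduli of the constraints are *composed*, and those of the objectives are *multiplied*, each evaluated at this composition. For $m$ objectives of orders $p_i$ and constraints of orders $p_j$, the Hölder exponent is $1/\kappa$ with
$$\kappa=\Big(1+\sum_i(p_i-1)\Big)\prod_jp_j ,$$
and the bound extends to infeasible points (Theorem 4.2). For convex moduli, including all orders $p\ge2$, the formula is optimal up to constants (Theorem 4.3).

Our class of data is narrower than that of [3], which allows topological vector spaces and general cones. It contains all convex polynomial programs and all paramonotone polynomial vector variational inequalities with convex polynomial constraints, for polyhedral orderings. Two examples show that no dimension-free exponent exists for merely monotone data or for general ordering cones. Under strong monotonicity the known bounds have a better exponent, and we do not supersede them.

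Section 2 introduces the mappings and the class of data. Section 3 establishes two properties of the constraint system. The error bounds and their optimality are proved in Section 4.

## 2 Mathematical preliminaries

Let $X$ be a real reflexive Banach space. For a closed subspace $N\subseteq X$ put $|h|_N=\operatorname{dist}(h,N)$. Let $Y=\mathbb R^m$ be ordered by a pointed closed convex cone $C$ with nonempty interior, and write $z<z'$ if $z'-z\in\operatorname{int}C$. Fix $e\in\operatorname{int}C$ and use on $Y$ the norm $\|z\|=\min\{t\ge0\mid te\pm z\in C\}$. For a nonempty set $Z\subseteq Y$ let
$$\operatorname{WSup}Z=\{z\in Y\mid z\notin Z-\operatorname{int}C,\ \ z-\operatorname{int}C\subseteq Z-\operatorname{int}C\}.$$
The improper element $+\infty$ of [19] plays no role here, and we set $\operatorname{dist}(0,\varnothing)=+\infty$.

Let $g=(g_j)_{j\in\mathcal J}$ consist of $k$ continuous convex functions on $X$, let $D=\mathbb R^k_+$, and assume that $K=\{y\in X\mid g(y)\in-D\}$ is nonempty. Let $f:X\times X\to Y$ vanish on the diagonal. We study the problem
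$$(VEP)\qquad\text{find }x\in K\text{ such that }f(x,y)\not<0\ \text{ for all }y\in K,$$
whose solution set is $K^p$. With $T\in\mathcal L(X,Y)$ and $\Lambda\in\mathcal L(\mathbb R^k,Y)$, the mappings of [3] are
$$\begin{aligned}
\gamma_F(x)&=\bigcup_T\operatorname{WSup}\{T(y-y')-f(x,y)\mid y,y'\in K\},\\
\gamma_L(x)&=\bigcup_\Lambda\operatorname{WSup}\{\Lambda(g(y)+u)-f(x,y)\mid y\in X,\ u\in D\},\\
\gamma_{FL}(x)&=\bigcup_{T,\Lambda}\operatorname{WSup}\{T(y-y')+\Lambda(g(y')+u)-f(x,y)\mid y,y'\in X,\ u\in D\}.
\end{aligned}$$
Throughout, $\gamma$ denotes any one of them. We compare it with
$$\varphi(x)=\inf\{t\in\mathbb R\mid f(x,y)+te\not<0\ \text{ for all }y\in K\}.$$
On $K$ the function $\varphi$ is nonnegative, and it vanishes exactly on $K^p$.

**Definition 2.1** (cf. [3]). *A set-valued mapping $\Gamma:K\rightrightarrows Y$ is a gap function for $(VEP)$ if none of its values contains an element $z<0$, and $0\in\Gamma(x)$ holds exactly for $x\in K^p$.*

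We use four classical facts (see [10], [12], [23]).

- *Theorem of the alternative.* If finitely many convex functions are nowhere simultaneously negative on a convex set, then some convex combination of them is nonnegative on that set.
- *Multiplier rule.* Consider a program with continuous convex data on a closed affine set $M$ and with finite value. Suppose that at some feasible point every constraint that is not affine on $M$ is strict. Then a Lagrange multiplier exists.
- *Fenchel duality.* If $h_1$ is continuous and convex, $h_2$ is proper and convex, and $h_1+h_2\ge\beta$, then some $s\in X^*$ satisfies $h_1(y)+h_2(y')-\langle s,y-y'\rangle\ge\beta$ for all $y,y'$.
- *Hoffman's lemma.* Let a finite system $\langle a_i,v\rangle\le\beta_i$ be solvable in a closed subspace $N$. Then each $v_0\in N$ lies within $c\max_i(\langle a_i,v_0\rangle-\beta_i)_+$ of a solution in $N$, where $c$ does not depend on the $\beta_i$. This reduces to the usual statement in a finite-dimensional quotient of $N$.

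**Proposition 2.1** (Weak duality)

*(i) For $x\in X$ and $z\in\gamma(x)$ we have $\varphi(x)\le\|z\|$. If $x\in K$, then $z\not<0$.*

*(ii) Let $x\in K$, $\lambda\in D$ and $\zeta\in C^*$ with $\langle\zeta,e\rangle=1$. Suppose that $\langle\zeta,f(x,\cdot)\rangle$ is continuous and convex, and that $\langle\zeta,f(x,y)\rangle+\langle\lambda,g(y)\rangle\ge-t$ for all $y\in X$. Then $\tau e\in\gamma(x)$ for some $\tau\in[0,t]$.*

**Proof:** (i) Every set $Z$ appearing under $\operatorname{WSup}$ contains $-f(x,K)$. Hence $z\not<-f(x,y)$ for all $y\in K$. The first claim follows from $\|z\|e-z\in C$, and the second by taking $y=x$.

(ii) Take $\Lambda=-\langle\lambda,\cdot\rangle e$. For $\gamma_F$ take $T=0$. For $\gamma_{FL}$ take $T=\langle s,\cdot\rangle e$, with $s$ given by Fenchel duality. In each case $0\in Z$ and $\langle\zeta,\cdot\rangle\le t$ on $Z$. Thus $\tau=\sup\{\tau'\mid\tau'e\in Z-\operatorname{int}C\}$ lies in $[0,t]$.

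Since $Z-\operatorname{int}C$ is open, it does not contain $\tau e$. Any $z<\tau e$ satisfies $z<\tau'e$ for some $\tau'<\tau$, and so belongs to $Z-\operatorname{int}C$. Therefore $\tau e\in\operatorname{WSup}Z$. □

A *modulus* is a nondecreasing function $\pi:(0,\infty)\to(0,1]$. We associate with it $\omega(t)=t\pi(t)$, with $\omega(0)=0$. Then $\omega$ is strictly increasing and
$$\omega(t)\le t,\qquad\omega(\tau t)\le\tau\omega(t)\quad(0\le\tau\le1).\tag{2.1}$$
The modulus $\min\{1,t^{p-1}\}$ is said to have *order* $p\ge1$.

**Definition 2.2** *Let $F:X\times X\to\mathbb R$ be Lipschitz on bounded sets, convex in the second variable and zero on the diagonal. We call $F$ faithful, with kernel $N$ (a closed subspace) and modulus $\pi$, if the following conditions hold.*

*(F1) There is $b\in X^*$ with $F(x+h,y+h')=F(x,y)+\langle b,h'-h\rangle$ for all $x,y\in X$ and $h,h'\in N$.*

*(F2) For each bounded set $B$ there is $\mu>0$ such that*
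$$F(x,y)+\langle s,x-y\rangle\le-\omega(\mu|x-y|_N)\qquad\big(x,y\in B,\ s\in\partial F(y,\cdot)(y)\big).$$

*A function $h:X\to\mathbb R$ is faithful if $F(x,y)=h(y)-h(x)$ is.*

The name refers to Rockafellar's faithful convexity [17]. A similar structure, with a strongly convex part, underlies the error bounds of Luo and Tseng [15]. A continuous affine function is faithful with kernel $X$ and order $1$. Condition (F2) holds whenever $F(x,y)+F(y,x)\le-\omega(\mu|x-y|_N)$ on $B$.

By (F1), every $s\in\partial F(y,\cdot)(y)$ agrees with $b$ on $N$. By (F2), the operator $y\mapsto\partial F(y,\cdot)(y)$ is monotone.

A monotone map $A$ is *paramonotone* if $\langle A(x)-A(y),x-y\rangle=0$ implies $A(x)=A(y)$. Gradients of convex functions have this property [13]. For the convex case of part (ii) below, compare [24].

**Proposition 2.2** *Let $X=\mathbb R^n$.*

*(i) In Definition 2.2, condition (F2) holds for some modulus as soon as $F(x,y)+\langle s,x-y\rangle<0$ whenever $x-y\notin N$ and $s\in\partial F(y,\cdot)(y)$. In particular, the sum of a linear function and a strictly convex function of a linear image of $x$ is faithful.*

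*(ii) Convex polynomials of degree at most $d$ are faithful of order $d$. So is $F(x,y)=\langle A(x),y-x\rangle$ if $A$ is a paramonotone polynomial map of degree at most $d-1$.*

**Proof:** (i) Let $\delta_R(t)$ be the infimum of $-F(x,y)-\langle s,x-y\rangle$ over $\|x\|,\|y\|\le R$, $|x-y|_N\ge t$ and $s\in\partial F(y,\cdot)(y)$. It is positive by compactness. Then $\pi(t)=\min\{1,\delta_{1/t}(t)\}$ is a modulus, and (F2) holds on the ball of radius $R\ge1$ with $\mu=1/(2R^2)$.

(ii) For a convex polynomial let $A$ be its gradient. Let $N$ be the subspace of directions along which $A$ is constant everywhere.

Suppose that $A$ is constant on a single line $y+\mathbb Rv$. Monotonicity gives $\langle A(x)-A(y),x-y-\tau v\rangle\ge0$ for all $x$ and $\tau$. So $\langle A(\cdot),v\rangle$ is constant, and paramonotonicity gives $v\in N$. The constancy of $\langle A(\cdot),v\rangle$ for $v\in N$ also proves (F1) with $b=A(0)$.

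For a unit vector $v\perp N$, it follows that $P(t)=\langle A(y+tv)-A(y),v\rangle=\sum_{l=1}^{d-1}a_lt^l$ is a nonzero nondecreasing polynomial. By compactness, $\max_l|a_l|$ is bounded away from zero for bounded $y$. Equivalence of norms on polynomials gives, for bounded $t\ge0$,
$$P(t)=\max_{0\le\tau\le1}|P(\tau t)|\ge c\max_l|a_l|t^l\ge c't^{d-1}.$$
If $x-y\in tv+N$, the left side of (F2) equals $-tP(t)$ for the bifunction and $-\int_0^tP$ for the convex polynomial. This proves (F2). □

From now on, except in Examples 4.1 and 4.2, we assume the following.

**(A1)** $C=\{z\mid\langle\zeta_i,z\rangle\ge0,\ i\in\mathcal I\}$, where $\mathcal I$ is a finite set disjoint from $\mathcal J$ and $\langle\zeta_i,e\rangle=1$.

**(A2)** The *objectives* $f_i=\langle\zeta_i,f\rangle$ and the *constraints* $g_j$ are faithful. For $\alpha\in\mathcal I\cup\mathcal J$ we denote their data by $N_\alpha,b_\alpha,\pi_\alpha,\omega_\alpha$, and we write $|\cdot|_\alpha=|\cdot|_{N_\alpha}$.

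**(A3)** Every sum of some of the annihilators $N_\alpha^\perp$ is closed in $X^*$.

Assumption (A3) holds if each kernel has finite dimension or finite codimension, and hence whenever $\dim X<\infty$.

Call a subspace *admissible* if it is an intersection of some of the kernels and of finitely many closed hyperplanes. For admissible $N,N'$ there is $c$ with
$$|h|_{N\cap N'}\le c\,(|h|_N+|h|_{N'}),\qquad h\in X.\tag{2.2}$$
Indeed, (A3) and reflexivity give $(N\cap N')^\perp=N^\perp+N'^\perp$. One then combines the open mapping theorem with the formula $|h|_N=\max\{\langle\sigma,h\rangle\mid\sigma\in N^\perp,\ \|\sigma\|\le1\}$.

For $\xi\in\mathbb R_+^{\mathcal I}$ write $f_\xi=\sum_i\xi_if_i$. The next statement is standard.

**Proposition 2.3** *If $B\subseteq X$ is nonempty, bounded, closed and convex, then some $x^*\in B$ satisfies $f_\xi(x^*,y)\ge0$ for all $y\in B$.*

**Proof:** Select $s_i(y)\in\partial f_i(y,\cdot)(y)$ and put $s=\sum\xi_is_i$. This map is monotone. The sets $H(y)=\{x\in B\mid\langle s(y),y-x\rangle\ge0\}$, $y\in B$, are weakly compact.

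A convex combination $x$ of $y_1,\dots,y_l$ lies in some $H(y_\nu)$. Otherwise monotonicity would give $\langle s(x),y_\nu-x\rangle<0$ for every $\nu$, which is impossible. By Fan's lemma [9], all the sets $H(y)$ have a common point $x^*$.

For $y\in B$ and $y_\tau=x^*+\tau(y-x^*)$ with $0<\tau<1$, we get $f_\xi(y_\tau,y)\ge(1-\tau)\langle s(y_\tau),y-x^*\rangle\ge0$. Let $\tau\to0$. □

## 3 The constraint system

### 3.1 An exchange property

Applying (F2) at the midpoint of $x,y\in K$, we obtain on bounded sets
$$g_j\Big(\frac{x+y}2\Big)\le-\omega_j\Big(\frac\mu2|x-y|_j\Big).\tag{3.1}$$
Let $J_0$ be the set of $j$ for which $g_j$ vanishes on $K$, and let $J_1=\mathcal J\setminus J_0$. By averaging, we fix $\bar y\in K$ with $g_j(\bar y)<0$ for all $j\in J_1$. Put $N_0=\bigcap_{j\in J_0}(N_j\cap\ker b_j)$. From (3.1) and (F1) it follows that
$$K=\{y\in\bar y+N_0\mid g_j(y)\le0,\ j\in J_1\}.\tag{3.2}$$

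For $\theta\in(0,1]$, $t>0$ and $S\subseteq\mathcal J$, define recursively
$$\Psi^\theta_\varnothing(t)=\theta t,\qquad\Psi^\theta_S(t)=\min_{j\in S}\ \omega_j\big(\theta\,\Psi^\theta_{S\setminus\{j\}}(t)\big).$$
Thus $\Psi^1_S$ is the smallest of the compositions of the $\omega_j$, $j\in S$. Compositions of this kind are familiar from facial reduction (cf. [14], [21], [24]).

By (2.1) we have $\Psi_S^\theta\le\theta\Psi^\theta_{S\setminus\{j\}}$ for $j\in S$, and $\Psi^\theta_S(t)\le\theta t$. Induction also gives
$$\Psi_S^\theta(t)\le\tau\,\Psi_S^{\theta_0}(t_0)\qquad\text{if }\theta\le\theta_0,\ \ \theta t\le\tau\theta_0t_0,\ \ \tau\le1.\tag{3.3}$$

The next result is a nonlinear counterpart of an argument from the sensitivity analysis of linear programs [5], [16].

**Proposition 3.1** *Let $B$ be bounded and $N$ admissible, and let $S\subseteq\mathcal J$ be such that $N\subseteq N_j$ for all $j\in\mathcal J\setminus S$. There is $\theta_0\in(0,1]$ with the following property. If $x,x'\in K\cap B$, $t>0$ and $|x-x'|_N\le\Psi_S^{\theta_0}(t)$, then some $y$ satisfies*
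$$y\in K\cap(x'+N),\qquad x+x'-y\in K,\qquad\|y-x\|\le t.$$

**Proof:** The set $E$ of points satisfying the first two conditions is closed and convex, and it contains $x'$. Let $y$ be a point of $E$ nearest to $x$. Put $h=y-x$ and $y'=x'-h\in K$, and suppose that $\|h\|>t$. All points used below lie in a bounded set determined by $B$, and the constants $c_1,c_2,c_3,\mu$ do not depend on $\theta_0$.

For $I\subseteq S$ write $\Psi_I=\Psi_I^{\theta_0}(t)$ and $N^I=N\cap\bigcap_{j\in\mathcal J\setminus I}N_j$. Choose $I$ minimal under inclusion such that $\Delta:=|h|_{N^I}\le\Psi_I$. This is possible because $I=S$ has this property.

For $j\in I$, minimality and (2.2) yield
$$\Psi_{I\setminus\{j\}}<c_1(\Delta+|h|_j)\le c_1\theta_0\Psi_{I\setminus\{j\}}+c_1|h|_j.$$
For small $\theta_0$ we therefore have $|h|_j\ge\Psi_{I\setminus\{j\}}/(2c_1)$.

The midpoints $z=y-h/2$ and $z'=y'+h/2$ belong to $K$. Put $a=\mu/(4c_1)$ and take $\theta_0\le a$. Then (3.1) and (2.1) give
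$$\max\{g_j(z),g_j(z')\}\le-\omega_j\big(a\Psi_{I\setminus\{j\}}\big)\le-\frac a{\theta_0}\Delta,\qquad j\in I.\tag{3.4}$$

For $v\in N^I$ and $j\notin I$, the conditions $g_j(y-v)\le0$ and $g_j(y'+v)\le0$ are linear inequalities with coefficients $\mp b_j$. They hold for $v=0$. A point of $N^I$ at distance $\Delta/2$ from $h/2$ violates them by at most a constant multiple of $\Delta$, because $z,z'\in K$. By Hoffman's lemma they have a solution $v\in N^I$ with $\|v-h/2\|\le c_2\Delta$.

For $j\in I$, the values $g_j(y-v)$ and $g_j(y'+v)$ exceed $g_j(z)$ and $g_j(z')$ by at most $c_3\Delta$. By (3.4) they are nonpositive if $\theta_0\le a/c_3$. Hence $y-v\in E$. But $\Delta\le\theta_0t<\theta_0\|h\|$, so for $\theta_0\le1/(2c_2)$,
$$\|y-v-x\|\le\|h\|/2+c_2\Delta<\|h\|.$$
This contradicts the choice of $y$. □

### 3.2 Duality without a constraint qualification

Faithfully convex programs in $\mathbb R^n$ have no duality gap, as was shown by Rockafellar [17] (see also [20]). We include a proof of the version that we need.

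**Proposition 3.2** *For every continuous convex $h:X\to\mathbb R$,*
$$\inf_Kh=\sup_{\lambda\in D}\ \inf_X\big(h+\langle\lambda,g\rangle\big).$$

**Proof:** We may assume that the left side is finite. For $J\subseteq J_0$ put $N_J=\bigcap_{j\in J}N_j$ and $M_J=\bar y+N_J\supseteq K$, and let $v_J=\sup_{\lambda\in D}\inf_{M_J}(h+\langle\lambda,g\rangle)$. Choose $J$ maximal with $v_J=v_\varnothing$. If $J=J_0$, the multiplier rule finishes the proof.

Otherwise the functions $g_j$, $j\notin J$, are nowhere simultaneously negative on $\{y\in M_J\mid g_j(y)\le0,\ j\in J\}$. The constraints defining this set are affine on $M_J$. The theorem of the alternative and the multiplier rule therefore give $\nu\in D$, with $\nu_j>0$ for some $j\notin J$, such that $G=\langle\nu,g\rangle\ge0$ on $M_J$. Then $G(\bar y)=0$, and $J'=J\cup\operatorname{supp}\nu$ is contained in $J_0$.

Since $\bar y$ minimizes $G$ on $M_J$, there are $s_j\in\partial g_j(\bar y)$ with $\sum\nu_js_j\in N_J^\perp$. So $G$ is invariant under translations from $N_{J'}$. Moreover, $G(y)\ge\sum\nu_j\omega_j(\mu|y-\bar y|_j)$ for $y\in M_J$ with $\|y-\bar y\|\le1$.

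Write $d(y)=\operatorname{dist}(y,M_{J'})$ and let $\delta\in(0,1]$. By (2.2) there is $c_\delta>0$ with $G\ge c_\delta$ on $\{y\in M_J\mid d(y)=\delta\}$. Convexity then gives
$$G\ge(c_\delta/\delta)(d-\delta)\quad\text{on }M_J.$$

Suppose that $h+\langle\lambda,g\rangle\ge\beta$ on $M_{J'}$. Fenchel duality gives $L\ge0$ with $h+\langle\lambda,g\rangle\ge\beta-Ld$ on $X$. Adding $(L\delta/c_\delta)G$ shows that $v_J\ge\beta-L\delta$. Letting $\delta\to0$, we obtain $v_J\ge v_{J'}$. The reverse inequality is clear, so the maximality of $J$ is contradicted. □

## 4 Gap functions and error bounds for vector equilibrium problems

For $\theta,t\in(0,1]$ define
$$\Omega_\theta(t)=\rho\,\min_{I\subseteq\mathcal I,\ |I|=m}\ \prod_{i\in I}\pi_i(\rho),\qquad\text{where }\rho=\Psi^\theta_{J_1}(t).$$
Here $|\mathcal I|\ge m$ because $C$ is pointed. By (3.3), $\Omega_{\theta'}\le(\theta'/\theta)\Omega_\theta$ for $\theta'\le\theta$.

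**Proposition 4.1** *Let $R>\|\bar y\|$, and let $\mathbb B$ be the closed ball of radius $R+2$ about the origin. There is $\theta\in(0,1]$ with the following property. If $x\in K$, $\|x\|\le R$, $t\in(0,1]$ and*
$$\max_if_i(x,y)\ge-\Omega_\theta(t)\quad\text{for all }y\in K\cap\mathbb B,$$
*then some $y\in K^p$ satisfies $\|y-x\|\le t$.*

**Proof:** It suffices to prove this for small $\theta$ with $\varepsilon=\theta^{m+k+1}\Omega_\theta(t)$ in place of $\Omega_\theta(t)$, because $\Omega_{\theta^{m+k+2}}(t)\le\varepsilon$. The letter $c$ denotes constants independent of $x,t$ and $\theta$. Only finitely many subspaces and index sets can occur below, so the constants attached to them are uniform. Let $\mu$ be valid in (F2) on $\mathbb B$ for all the data.

*Step 1: a scalarized solution.* The theorem of the alternative gives $\xi\ge0$ with $\sum\xi_i=1$ and $f_\xi(x,\cdot)\ge-\varepsilon$ on $K\cap\mathbb B$. The $\zeta_i$ lie in an affine space of dimension $m-1$. By Carathéodory's theorem we may assume that at most $m$ of the $\xi_i$ are positive.

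By Proposition 2.3, some $x^*\in K\cap\mathbb B$ minimizes $f_\xi(x^*,\cdot)$ on $K\cap\mathbb B$. Apply the multiplier rule to (3.2), with $\bar y$ as the strictly feasible point. We obtain multipliers $\lambda_j\ge0$ with $\lambda_jg_j(x^*)=0$, subgradients $s_i\in\partial f_i(x^*,\cdot)(x^*)$ and $s_j\in\partial g_j(x^*)$, and a normal $\nu$ to $\mathbb B$ at $x^*$, such that
$$\sum_{i\in\mathcal I}\xi_is_i+\sum_{j\in J_1}\lambda_js_j+\nu\in N_0^\perp.\tag{4.1}$$

List the positive numbers among the $\xi_i$ and $\lambda_j$ as $w_1,\dots,w_L$, where $L\le m+k$. Let $w_1$ be the largest $\xi_i$, so that $w_1\ge1/m$, and arrange $w_2\ge\dots\ge w_L$. Put $w_{L+1}=0$. We label the corresponding objectives and constraints by their positions $\alpha$ in this list.

The listed constraints vanish at $x^*$. Hence (F2) gives, for all weights $u_\alpha\ge0$ and all $y\in K\cap\mathbb B$,
$$\sum_\alpha u_\alpha\omega_\alpha(\mu|y-x^*|_\alpha)+\sum_{\rm con}u_\alpha|g_\alpha(y)|\le-\sum_{\rm obj}u_\alpha f_\alpha(y,x^*)-\Big\langle\sum_\alpha u_\alpha s_\alpha,\,y-x^*\Big\rangle.\tag{4.2}$$
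Here "con" and "obj" restrict the sums to constraints and objectives.

Take $u=w$ and $y=x$. Since $\mathbb B$ contains the unit ball about $x$, we have $\langle\nu,x^*-x\rangle\ge\|\nu\|$. By (4.1), the right side of (4.2) is at most $\varepsilon-\|\nu\|$. Consequently
$$\|\nu\|\le\varepsilon,\qquad w_\alpha\omega_\alpha(\mu|x-x^*|_\alpha)\le\varepsilon,\qquad w_\alpha|g_\alpha(x)|\le\varepsilon,\tag{4.3}$$
where the last inequality concerns constraints.

*Step 2: discarding the small weights.* For $0\le\alpha\le L$, let $S_\alpha$ consist of the constraints in $J_1$ that are not among the first $\alpha$ entries of the list. Put $\rho_\alpha=\Psi^\theta_{S_\alpha}(t)$, so that $\rho_0\le\rho_1\le\dots\le\rho_L\le1$.

For a constraint $\alpha$ we have $\rho_{\alpha-1}\le\rho_\alpha\pi_\alpha(\rho_\alpha)$. For an objective $\alpha$ we have $\rho_{\alpha-1}=\rho_\alpha$ and $\pi_\alpha(\rho_\alpha)\ge\pi_\alpha(\rho_0)$. At most $m$ objectives are listed, so telescoping gives
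$$\rho_\beta\prod_{\alpha\le\beta}\pi_\alpha(\rho_\alpha)\ge\Omega_\theta(t),\qquad1\le\beta\le L.\tag{4.4}$$

Let $l\ge1$ be the smallest index such that
$$w_{l+1}\le\theta w_\alpha\pi_\alpha(\rho_l)\quad\text{for all }\alpha\le l.$$
It exists because $w_{L+1}=0$. If $2\le\beta\le l$, the index $\beta-1$ fails this test, so $w_\beta>\theta w_\alpha\pi_\alpha(\rho_\alpha)$ for some $\alpha<\beta$. By induction,
$$w_\beta\ge\theta^{\beta-1}w_1\prod_{\alpha<\beta}\pi_\alpha(\rho_\alpha),\qquad\beta\le l.$$

Put $\rho=\rho_l$ and $\eta=w_{l+1}+\varepsilon$, and take $\theta\le1/m$. The last inequality and (4.4) yield $w_\beta\omega_\beta(\rho)\ge\theta^{m+k}\Omega_\theta(t)=\varepsilon/\theta$ for $\beta\le l$. Together with (4.3), this gives for all $\alpha\le l$
$$\eta\le2\theta w_\alpha\pi_\alpha(\rho),\qquad|x-x^*|_\alpha\le\rho/\mu,\qquad|g_\alpha(x)|\le\rho,\tag{4.5}$$
the last again for constraints.

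*Step 3: correcting the remaining weights.* Let $N=N_0\cap\bigcap_{\alpha\le l}N_\alpha$. The subgradients $s_\alpha$ are uniformly bounded. By (4.1) and (4.3), the restriction of $\sum_{\alpha\le l}w_\alpha s_\alpha$ to $N_0$ has norm at most $c\eta$.

On $N$ we have $s_\alpha=b_\alpha$ for $\alpha\le l$. So $(w_1,\dots,w_l)$ lies within $c\eta$ of the kernel of the linear map $u\mapsto(\sum_{\alpha\le l}u_\alpha b_\alpha)|_N$ on $\mathbb R^l$. Choose $w'$ with
$$\sum_{\alpha\le l}w'_\alpha b_\alpha\in N^\perp,\qquad|w'_\alpha-w_\alpha|\le c\eta.\tag{4.6}$$
By (4.5), $w'_\alpha\ge w_\alpha/2>0$ for small $\theta$. Set $w'_\alpha=0$ for $\alpha>l$.

The functional $\sigma=\sum w'_\alpha s_\alpha$ vanishes on $N$ and has norm at most $c\eta$ on $N_0$. By (2.2),
$$|\langle\sigma,h\rangle|\le c\eta\max_{\alpha\le l}|h|_\alpha,\qquad h\in N_0.$$

Let $f'=\sum_{\rm obj}w'_\alpha f_\alpha$. This combination has a positive coefficient, since the first entry of the list is an objective. By Proposition 2.3, some $x'\in K\cap\mathbb B$ satisfies $f'(x',\cdot)\ge0$ on $K\cap\mathbb B$.

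Let $\delta=\max_{\alpha\le l}|x'-x^*|_\alpha$, attained at $\beta$. If $\delta>0$, then (4.2) with $u=w'$ and $y=x'$, together with (4.5), gives
$$\tfrac12w_\beta\,\mu\delta\,\pi_\beta(\mu\delta)\le c\eta\delta\le2c\theta w_\beta\pi_\beta(\rho)\,\delta.$$
For small $\theta$ this implies $\pi_\beta(\mu\delta)<\pi_\beta(\rho)$, and hence $\mu\delta<\rho$. In either case,
$$|x'-x^*|_N\le c\rho.\tag{4.7}$$

*Step 4: two exchanges.* Let $N'$ be the intersection of $N$ with the subspaces $\ker b_\alpha$ for the constraints $\alpha\le l$. For such an $\alpha$, (4.5) provides $h_\alpha\in N_\alpha$ with $\|x-x^*-h_\alpha\|\le\rho/\mu$. The number $\langle b_\alpha,h_\alpha\rangle=g_\alpha(x^*+h_\alpha)$ is within $c\rho$ of $g_\alpha(x)$. Thus $|\langle b_\alpha,x-x^*\rangle|\le c\rho$, and (2.2) gives $|x-x^*|_{N'}\le c\rho$.

Both $N$ and $N'$ are contained in $N_j$ for every constraint $j\notin S_l$. Let $\theta_0$ be valid in Proposition 3.1 for $\mathbb B$ and for all subspaces and index sets that can occur. By (3.3), $c\rho\le\Psi^{\theta_0}_{S_l}(t/2)$ for small $\theta$.

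Applying Proposition 3.1 to $x,x^*$ and $N'$, we find $\tilde x\in K\cap(x^*+N')$ with $\|\tilde x-x\|\le t/2$. In particular, $g_\alpha(\tilde x)=0$ for the constraints $\alpha\le l$.

By (4.7), we can apply it again to $\tilde x,x'$ and $N$. We find $y\in K$ such that
$$h:=x'-y\in N,\qquad\tilde x+h\in K,\qquad\|y-\tilde x\|\le t/2.$$
For the constraints $\alpha\le l$ we have $\langle b_\alpha,h\rangle=g_\alpha(\tilde x+h)\le0$. So (4.6) gives $\sum_{\rm obj}w'_\alpha\langle b_\alpha,h\rangle\ge0$. By (F1),
$$f'(y,u)=f'(x',u)+\sum_{\rm obj}w'_\alpha\langle b_\alpha,h\rangle\ge0,\qquad u\in K\cap\mathbb B.$$
Since $\|y-x\|\le t\le1$, the point $y$ is interior to $\mathbb B$. By convexity the inequality $f'(y,u)\ge0$ extends to all $u\in K$. Therefore $y\in K^p$. □

**Theorem 4.1** *Assume (A1)–(A3), and let $\gamma$ be $\gamma_F$, $\gamma_L$ or $\gamma_{FL}$.*

*(i) We have $\operatorname{dist}(0,\gamma(x))=\varphi(x)$ for all $x\in K$, and $x\mapsto\operatorname{cl}\gamma(x)$ is a gap function for $(VEP)$. If some point of $K$ satisfies all nonaffine constraints strictly, then $\gamma$ itself is a gap function.*

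*(ii) For every bounded set $W\subseteq K$ there is $\theta\in(0,1]$ such that, for all $x\in W$ and $t\in(0,1]$,*
$$\operatorname{dist}(0,\gamma(x))\le\Omega_\theta(t)\quad\Longrightarrow\quad(VEP)\text{ has a solution }y\text{ with }\|y-x\|\le t.$$

**Proof:** (i) Proposition 2.1(i) gives $\varphi(x)\le\operatorname{dist}(0,\gamma(x))$. It also shows that $\operatorname{cl}\gamma(x)$ does not meet $-\operatorname{int}C$.

If $\varphi(x)$ is finite, the theorem of the alternative gives a convex combination $f_\xi$ with $f_\xi(x,\cdot)\ge-\varphi(x)$ on $K$. Propositions 3.2 and 2.1(ii) then give $\operatorname{dist}(0,\gamma(x))\le t$ for every $t>\varphi(x)$. Under the additional hypothesis, the multiplier rule allows $t=\varphi(x)$. Then $0\in\gamma(x)$ for $x\in K^p$.

(ii) The hypothesis implies $\max_if_i(x,y)\ge-\Omega_\theta(t)$ for all $y\in K$. Apply Proposition 4.1. □

**Remark 4.1** Part (ii) does not presuppose that $(VEP)$ is solvable. In part (i) the closure cannot be omitted: for $X=Y=\mathbb R$, $f(x,y)=y-x$ and $g(y)=y^2$, we have $0\in K^p$ but $0\notin\gamma_L(0)$.

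For moduli of power type the estimate also covers infeasible points.

**Theorem 4.2** *Assume (A1)–(A3) with moduli of orders $p_\alpha\ge1$, and let $K^p\ne\varnothing$. Put*
$$P=1+\max_{I\subseteq\mathcal I,\ |I|=m}\ \sum_{i\in I}(p_i-1),\qquad\kappa=P\prod_{j\in\mathcal J}p_j.$$
*For every bounded set $W\subseteq X$ there is $c>0$ such that*
$$\operatorname{dist}(x,K^p)\le c\Big(\|z\|+\max_jg_j(x)_+\Big)^{1/\kappa}\qquad\text{for all }x\in W,\ z\in\gamma(x).$$

**Proof:** Let $Q_0$ and $Q_1$ be the products of the $p_j$ over $J_0$ and $J_1$. For fixed $\theta$ and $t\le1$, the functions $\Psi^\theta_{J_0}(t)$ and $\Omega_\theta(t)$ are bounded below by positive multiples of $t^{Q_0}$ and $t^{PQ_1}$.

Take any $\varepsilon>\|z\|+\max_jg_j(x)_+$. It suffices to show that $\operatorname{dist}(x,K^p)\le c\varepsilon^{1/\kappa}$. Since $\operatorname{dist}(\cdot,K^p)$ is bounded on $W$, we may assume that $\varepsilon$ is small. Put $\delta=\varepsilon^{1/Q_0}\ge\varepsilon$, and choose $R$ so that $W$ and $\bar y$ lie in the ball of radius $R-1$.

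On $X\times\mathbb R$ consider the constraints $g_j(y)-\tau\le0$, $j\in J_0$. They are faithful with kernels $N_j\times\mathbb R$ and unchanged moduli, and they satisfy (A3). Apply Proposition 3.1 to this system, with the points $(x,\varepsilon)$ and $(\bar y,0)$, the subspace $X\times\{0\}$ and $S=J_0$. We obtain $x_1$ with $\|x_1-x\|\le c\delta$ and $g_j(x_1)\le0$ for $j\in J_0$.

For $j\in J_1$ we have $g_j(x_1)\le c\delta$. Moving $x_1$ towards $\bar y$ by a fraction of order $\delta$ therefore gives $\hat x\in K$ with $\|\hat x-x\|\le c\delta$. Proposition 2.1(i) and the Lipschitz property give $\max_if_i(\hat x,y)\ge-c\delta$ for $y\in K\cap\mathbb B$. By Proposition 4.1,
$$\operatorname{dist}(\hat x,K^p)\le c\,\delta^{1/(PQ_1)}=c\,\varepsilon^{1/\kappa}.$$
Since $\delta\le\varepsilon^{1/\kappa}$, the assertion follows. □

**Remark 4.2** Affine objectives and affine constraints contribute nothing to $\kappa$. For linear problems we get $\kappa=1$, in agreement with [6]. For $f=0$ the theorem reduces to an error bound for $K$ of the kind known from [21] and [24].

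We now show that the form of $\Omega_\theta$ cannot be improved. Call a modulus *convex* if it equals $\min\{1,\sigma\}$ for a convex function $\sigma:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. Every modulus of order $p\ge2$ is convex.

**Theorem 4.3** *Let $\pi_1,\dots,\pi_m$ and $\pi'_1,\dots,\pi'_q$ be convex moduli, where $m\ge1$ and $q\ge0$. There is a problem $(VEP)$ on $\mathbb R^{m+q+1}$, with $C=\mathbb R^m_+$, that has the following properties.*

*(i) Its objectives have the moduli $\pi_i$. It has $q$ constraints with the moduli $\pi'_j$ and $m+1$ affine constraints, and it satisfies the Slater condition.*

*(ii) There are $t_n\downarrow0$ and $x_n\in K$ with $x_n\to0$ such that*
$$\operatorname{dist}(x_n,K^p)\ge t_n,\qquad\operatorname{dist}(0,\gamma(x_n))\le\Omega_1(t_n).$$

*In particular, for any prescribed orders $p\ge2$ of the objectives and of the nonaffine constraints, the number $\kappa$ in Theorem 4.2 cannot be lowered in general.*

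**Proof:** For a convex modulus put $H(a)=\int_0^{|a|}\sigma$. Convexity and superadditivity of $\sigma$ give $H'(a)-H'(a')\ge2\sigma((a-a')/2)$ for $a>a'$. Integrating,
$$H(a)-H(a')-H'(a')(a-a')\ge|a-a'|\,\sigma(|a-a'|/4).$$
So $H$ is faithful with the given modulus. Also $H'(a)=\pi(a)$ and $H(a)\le\omega(a)$ for small $a>0$. Let $H_i$ and $G_j$ be the functions obtained in this way from $\pi_i$ and $\pi'_j$.

There are only finitely many orders of composition. We can therefore number the $\pi'_j$ so that $\omega'_1\circ\dots\circ\omega'_q$ is the smallest composition along some sequence $t_n\downarrow0$. Affine constraints do not affect $\Omega_1$.

Use the variables $x=(v_1,\dots,v_m,u_0,\dots,u_q)$, and put $v_0=0$ and $e=(1,\dots,1)$. Let $f_i(x,y)=h_i(y)-h_i(x)$ with
$$h_i(x)=H_i(v_i)-v_{i-1},$$
and define $K$ by
$$0\le u_0\le v_i\quad(1\le i\le m),\qquad G_j(u_j)\le u_{j-1}\quad(1\le j\le q).$$
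The chain of constraints on the $u_j$ follows the classical example for convex inequalities (cf. [21]). Property (i) is clear.

A solution minimizes some $\sum\xi_ih_i$ on $K$ with $\xi\ge0$ and $\xi\neq0$. The projection of $K$ onto the variables $v$ is $\mathbb R^m_+$. If $i$ is the largest index with $\xi_i>0$, then $v_i$ occurs only in the term $\xi_iH_i(v_i)$, so $v_i=0$. The constraints then force $u_0=\dots=u_q=0$.

For small $t=t_n$ define $x_n\in K$ by $u_q=t$, $u_{j-1}=\omega'_j(u_j)$ and $v_i=\rho:=u_0$. Then $\operatorname{dist}(x_n,K^p)\ge t$ and $\rho=\Psi^1_{J_1}(t)$. With $\xi_1=1$ and $\xi_{i+1}=\xi_i\pi_i(\rho)$ we have
$$\sum_i\xi_ih_i=\sum_{i<m}\xi_i\big(H_i(v_i)-\pi_i(\rho)v_i\big)+\xi_mH_m(v_m).$$
Each term with $i<m$ is minimal at $v_i=\rho$, and the last term is nonnegative. Since $\sum\xi_i\ge1$,
$$\varphi(x_n)\le\xi_mH_m(\rho)\le\rho\prod_{i=1}^m\pi_i(\rho)=\Omega_1(t).$$
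Theorem 4.1(i) now gives (ii). For moduli of power type, $\Omega_1(t)=t^\kappa$. □

**Corollary 4.1** *Let $X=\mathbb R^n$, $C=\mathbb R^m_+$ and $K^p\neq\varnothing$. Suppose that each $f_i$ has one of the following forms:*

- *$h_i(y)-h_i(x)$, with a convex polynomial $h_i$ of degree at most $d$;*
- *$\langle A_i(x),y-x\rangle$, with a paramonotone polynomial map $A_i$ of degree at most $d-1$.*

*Let $K$ be defined by $q$ convex polynomials of degree at most $d$ and finitely many affine functions. Then the estimate of Theorem 4.2 holds with*
$$\kappa=\big(m(d-1)+1\big)\,d^{\,q}.$$
*For even $d$, no smaller number is valid for all such problems. For $d=2$ we have $\kappa=(m+1)2^q$.*

**Proof:** Combine Proposition 2.2(ii) with Theorem 4.2. For even $d$, the problem in Theorem 4.3 with $\sigma(t)=t^{d-1}$ has polynomial data. □

Two examples show why we need assumptions beyond those of [3]. In both, $n\ge2$, $0<t<1$, and $J$ is the shift $Ju=(u_2,\dots,u_n,0)$ on $\mathbb R^n$. Since $J$ is nilpotent, a relation $a_1Ju=a_2u$ with $(a_1,a_2)\ne0$ forces $u_2=0$. The vector $u^t=(1,t,\dots,t^{n-1})$ satisfies $\|Ju^t-tu^t\|=t^n$.

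**Example 4.1** (Monotonicity is not sufficient). Let $C=\mathbb R^2_+$, $e=(1,1)$ and $K=[-1,1]^{2n}$. Put $f_i(x,y)=\langle A_ix,y-x\rangle$, where
$$A_1(u,v)=(J^{T}v,-Ju),\qquad A_2(u,v)=(-v,u).$$
Both maps are skew and hence monotone. A solution in the interior of $K$ is annihilated by a convex combination of $A_1$ and $A_2$, so it has $u_2=0$. Thus $x=(u^t/2,0)$ satisfies $\operatorname{dist}(x,K^p)\ge t/2$.

On the other hand, $f_1(x,\cdot)+tf_2(x,\cdot)\ge-t^n/2$ on $K$. The multiplier rule and Proposition 2.1(ii) give $\operatorname{dist}(0,\gamma(x))\le t^n/2$. Hence no Hölder exponent larger than $1/n$ is valid.

**Example 4.2** (Polyhedrality of $C$ cannot be omitted). Let $Y$ be the space of symmetric $2\times2$ matrices, $C$ the positive semidefinite cone and $e$ the identity. Take $K=\mathbb R^n$ and $f(x,y)=h(y)-h(x)$, where the $C$-convex quadratic map $h$ is defined by
$$a^{T}h(x)a=\|a_1Jx-a_2x\|^2,\qquad a\in\mathbb R^2.$$
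Since $h(0)=0$, the matrix $h(x)$ is singular at every solution, and so $x_2=0$ there. Hence $\operatorname{dist}(u^t,K^p)\ge t$. Proposition 2.1(ii) with $\zeta=aa^T/\|a\|^2$ and $a=(1,t)$ gives $\operatorname{dist}(0,\gamma(u^t))\le t^{2n}$. Hence no Hölder exponent larger than $1/(2n)$ is valid.
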